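# The Generic Uniqueness Threshold of the CONFAC Model of Generating Function Derivatives, up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—** De Almeida, Luciani, Stegeman and Comon identify a complex $N\times K$ mixing matrix from second derivatives of the cumulant generating function at $R$ points, arranged in a constrained factor (CONFAC) decomposition. They prove uniqueness for one source, and give a test for several sources that requires $R\ge 3K$. For generic factor matrices, all $N\ge4$ and all $R\ge1$, we determine the number of identifiable sources up to an additive absolute constant. We give an explicit threshold $\kappa$, equal to $RN(2N+1)/(2N-2+3R)$ when $R\le 2N+2$. Generic uniqueness fails for $K>\kappa$ and holds for $K\le\kappa-\Delta$. One can always take $\Delta=197$. If $N\ge100$, one can take $\Delta=39$. If in addition $15\le R\le2N+2$, one can take $\Delta=4/3$, which leaves at most two values of $K$ undecided. The model couples Hermitian and complex symmetric matrices. For $R<2N+2$, the threshold exceeds the parameter count of either family alone, by a factor that tends to two as $N$ grows with $R$ fixed.

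***Index Terms*—** Blind identification, CONFAC decomposition, complex sources, generic uniqueness, secant varieties.

## I. Introduction

A linear mixture is underdetermined when its $K$ sources outnumber its $N$ sensors. One way to identify it blindly is to differentiate the cumulant generating function (CGF) of the observations at several points. Such derivatives were introduced in source separation by Yeredor [2] and applied to underdetermined mixtures by Comon and Rajih [3].

For complex sources, de Almeida, Luciani, Stegeman and Comon [1] showed that the second derivatives at $R$ points follow a CONFAC decomposition. Their Theorem 1 establishes uniqueness for $K=1$. For larger $K$ they give a numerical test, which assumes that an $R\times3K$ coefficient matrix has full column rank. The test succeeds for $(N,K)=(4,5)$ and $(5,6)$, among others, but does not cover three of the configurations they simulate. They leave a general uniqueness result open.

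The derivatives can be regrouped into $R$ Hermitian and $R$ complex symmetric matrices, as is done in the separation of noncircular sources [4], [5]. The strongest generic results known to us for large $K$ use a single family. Domanov and De Lathauwer [6] obtain uniqueness from the Hermitian matrices for $K\le\min(R,(N-1)^2)$. These matrices also form an $N\times N\times R$ tensor, whose decomposition can be unique only up to the parameter count
$$\kappa_{\rm H}=\frac{RN^2}{2N-2+R}.$$
Bocci, Chiantini and Ottaviani [7, Cor. 6.2], extending Strassen [8], reach $\kappa_{\rm H}-\max(N,R)$ when $N,R\ge4$. The general method of Taveira Blomenhofer and Casarotti [9] loses about $2N+R$. It needs an irreducible representation, which the coupled model does not provide. Sørensen and De Lathauwer [10] show through deterministic conditions that coupling can improve uniqueness.

*Contributions:* All results concern the decomposition with unconstrained factor matrices, as in the uniqueness study of [1].

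- For $N\ge4$ and every $R$, we locate the generic uniqueness threshold within an absolute constant. The threshold is of order $N^2$ once $R$ is of order $N$.
- For $N\ge100$ and $15\le R\le2N+2$, at most two values of $K$ remain undecided. For $R<2N+2$ the threshold lies above $\kappa_{\rm H}$.
- We give a closed-form sufficient condition for arrays of any size. We also settle the three configurations left open in [1], for a generic mixing matrix and coefficients of full column rank.

The proof passes from a Jacobian rank to uniqueness by a theorem of Massarenti and Mella [11]. Distributing the terms of a decomposition among slices is an idea of Strassen [8] and of Abo, Ottaviani and Peterson [12]. Taking limits of tangent spaces with monomial weights is in the spirit of Draisma [13]. Assigning whole sources to slices causes a rounding loss that grows with $N$ and $R$. The new ingredients are two devices that move a prescribed number of tangent directions from one slice to another.

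Section II recalls two published results, and Section III formulates the problem. Section IV develops the method, Section V states the uniqueness results, and Section VI concludes. The appendices prove the main theorem.

*Notations:* The superscripts $T$, $H$ and $*$ denote transposition, conjugate transposition and conjugation. We put $D=N-1$ throughout. A property of real parameters is *generic* if it holds outside a set of Lebesgue measure zero. For complex algebraic varieties, generic means outside a proper subvariety.

## II. Preliminaries

*Fact 1* ([11, Thm. 1.5]): Let $X$ be an irreducible closed cone of dimension $m$ that spans a complex vector space. Suppose that the Gauss map of its projectivization, which sends a point to its tangent space, is generically finite. Suppose also that the tangent spaces at $K+1$ generic points span a space of dimension $(K+1)m$. Then a generic sum of $K$ points of $X$ has no other expression as a sum of $K$ points of $X$, apart from their order.

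*Fact 2* (trisecant lemma [14, Prop. 2.6]): Let $X$ be an irreducible projective variety that spans its ambient space and has codimension at least $K$. The span of $K$ generic points of $X$ meets $X$ only in those points.

## III. Problem Formulation

### A. The model

Let $\mathbf H\in\mathbb C^{N\times K}$ have columns $\mathbf h_k=\mathbf x_k+i\mathbf y_k$. Let $\mathbf G\in\mathbb R^{R\times3K}$ have entries $G^{11}_{rk},G^{12}_{rk},G^{22}_{rk}$. The denoised derivatives of [1] at the $r$-th point are
$$\begin{aligned}
\mathbf Y^1_r&=\sum_k G^{11}_{rk}\mathbf x_k\mathbf x_k^T-G^{12}_{rk}(\mathbf x_k\mathbf y_k^T+\mathbf y_k\mathbf x_k^T)+G^{22}_{rk}\mathbf y_k\mathbf y_k^T,\\
\mathbf Y^2_r&=\sum_k G^{11}_{rk}\mathbf y_k\mathbf y_k^T+G^{12}_{rk}(\mathbf x_k\mathbf y_k^T+\mathbf y_k\mathbf x_k^T)+G^{22}_{rk}\mathbf x_k\mathbf x_k^T,\\
\mathbf Y^3_r&=\sum_k G^{11}_{rk}\mathbf x_k\mathbf y_k^T+G^{12}_{rk}(\mathbf x_k\mathbf x_k^T-\mathbf y_k\mathbf y_k^T)-G^{22}_{rk}\mathbf y_k\mathbf x_k^T .
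\end{aligned}$$

*Definition 1:* The matrix $\mathbf H$ is *essentially unique* if every pair $(\widehat{\mathbf H},\widehat{\mathbf G})$ of the same sizes that produces these data satisfies $\widehat{\mathbf H}=\mathbf H\mathbf\Pi\mathbf\Lambda$. Here $\mathbf\Pi$ is a permutation matrix and $\mathbf\Lambda$ is a nonsingular complex diagonal matrix. It is *generically unique* if this holds for generic $(\mathbf H,\mathbf G)$.

### B. Coupled form

Put $d_{rk}=G^{11}_{rk}+G^{22}_{rk}$ and $e_{rk}=G^{11}_{rk}-G^{22}_{rk}+2iG^{12}_{rk}$. Direct expansion gives
$$\begin{aligned}
\mathbf C_r&:=\mathbf Y^1_r+\mathbf Y^2_r+i\big((\mathbf Y^3_r)^T-\mathbf Y^3_r\big)=\sum_k d_{rk}\mathbf h_k\mathbf h_k^H,\\
\mathbf S_r&:=\mathbf Y^1_r-\mathbf Y^2_r+i\big((\mathbf Y^3_r)^T+\mathbf Y^3_r\big)=\sum_k e_{rk}\mathbf h_k\mathbf h_k^T.
\end{aligned}\tag{1}$$
Both the change of data and the change of coefficients are invertible. We may therefore study (1), with arbitrary real $d_{rk}$ and complex $e_{rk}$.

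## IV. The Slice-Filling Approach

### A. Reduction to a rank condition

Fix $K$ and put
$$s=\tfrac12N(N+1)-K,\qquad t=N^2-K.$$
Replace $(\mathbf h_k,\mathbf h_k^*)$ by independent complex vectors $(a_k,b_k)$, and $(d_{lk},e_{lk},e_{lk}^*)$ by independent complex numbers $(d_{lk},e_{lk},f_{lk})$.

With $\rho$ derivative points, the data lie in a direct sum of *slices*. For $l=1,\dots,\rho$, the slice $\mathsf C_l$ is a copy of $\mathbb C^{N\times N}$, and $\mathsf S_l,\mathsf S'_l$ are copies of the symmetric matrices. The product $ab$ means $ab^T$ in $\mathsf C_l$, and $(ab^T+ba^T)/2$ in the other slices. We write $[w]_\sigma$ for the matrix $w$ placed in slice $\sigma$.

Source $k$ contributes $d_{lk}a_kb_k$, $e_{lk}a_ka_k$ and $f_{lk}b_kb_k$ to these three slices. This is the *full model*. The *Hermitian model* keeps only the slices $\mathsf C_l$. The image of the differential of this contribution is spanned by the *generators* $[a_kb_k]_{\mathsf C_l}$, $[a_ka_k]_{\mathsf S_l}$, $[b_kb_k]_{\mathsf S'_l}$, and by the vectors
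$$\tau_k(\alpha,\beta)=\sum_l\Big(d_{lk}[\alpha b_k+a_k\beta]_{\mathsf C_l}+2e_{lk}[\alpha a_k]_{\mathsf S_l}+2f_{lk}[\beta b_k]_{\mathsf S'_l}\Big),\qquad\alpha,\beta\in\mathbb C^N.$$

Call $n\le K$ of the sources *active*. Let $\mathcal T$ be spanned by the generators of all $K$ sources and the vectors $\tau_k(\alpha,\beta)$ of the active ones. Let $\mu$ be the number of slices. Since $\tau_k(a_k,0)$ and $\tau_k(0,b_k)$ are combinations of generators,
$$\dim\mathcal T\le\mu K+2Dn.$$
We say that $\mathrm P(\rho,n)$ holds if equality occurs for some parameters. It then occurs for generic parameters.

This property persists when $n$ is decreased. It is also additive:
$$\mathrm P(\rho,n)\text{ and }\mathrm P(\rho',n')\quad\Longrightarrow\quad\mathrm P\big(\rho+\rho',\min(K,n+n')\big).\tag{2}$$
To see this, take generic $a_k,b_k$, and support the coefficients of two disjoint sets of active sources on disjoint sets of derivative points. Then $\mathcal T$ is a direct sum.

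*Lemma 1:* Let $N,R\ge2$. If $\mathrm P(R,K)$ holds in either model, then the mixing matrix is generically unique for fewer than $K$ sources and at least $R$ derivative points.

*Proof:* Let $X$ be the closure of the set of contributions of one source. It is an irreducible cone that spans the data space. The hypothesis says that the tangent spaces at $K$ generic points are independent, and hence so are those at fewer points.

We check the Gauss map. In the Hermitian model, $X$ is the cone over a Segre variety. This variety is smooth and not linear, so its Gauss map is finite [15].

In the full model, consider a contribution $(a,b,d,e,f)$ with $d\ne0$. A tangent vector with no $\mathsf C$-components must have $\alpha\in\mathbb Ca$ and $\beta\in\mathbb Cb$. Thus the tangent space meets $\bigoplus_l\mathsf S_l$ in the span of the $[aa]_{\mathsf S_l}$. This determines the line of $a$, and similarly that of $b$. Fix $a$ and $b$. Modulo generators, the $\mathsf C$-components of $\tau(\alpha,\beta)$ determine $\alpha$ modulo $a$ and $\beta$ modulo $b$. The tangent space therefore determines $(d,e,f)$ up to a common factor, and the Gauss map is generically injective.

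Fact 1 now gives uniqueness of the terms outside the zero set of a nonzero polynomial in the complex parameters. Such a polynomial remains nonzero on the real form $b_k=a_k^*$, $f_{lk}=e_{lk}^*$, $d_{lk}\in\mathbb R$. So the terms of (1), and with them the lines $\mathbb C\mathbf h_k$, are generically unique. Further derivative points preserve uniqueness. □

### B. Attained vectors

Let the coefficients depend on a parameter $\epsilon$. We say that $w$ is *attained* in slice $\sigma$ if $[w]_\sigma$ is a limit of vectors of $\mathcal T$ as $\epsilon\to0$. Generators are always attained.

Suppose that each slice $\sigma$ has a list of $K+\ell_\sigma$ independent attained vectors. We call $\ell_\sigma$ its *load*. If the loads add up to $2Dn$, then $\mathrm P(\rho,n)$ holds, because independence persists for small $\epsilon\ne0$. Two observations simplify the verification.

- Our lists span spaces given by polynomial expressions in freely chosen vectors. Each list may therefore be checked under its own specialization of those vectors.
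- A source that enters a list only through its generator may be chosen last, since rank-one matrices span the slice. Such sources can be ignored, provided that the load is at most $t$ in a slice $\mathsf C_l$ and at most $s$ in a symmetric slice.

### C. The basic construction

Let $\rho\ge2$, read slice indices modulo $\rho$, and put $\epsilon_k=\epsilon^{K+1-k}$. Divide the active sources into groups $P_l$ and $Q_l$ of sizes $p_l$ and $q_l$. In the Hermitian model the $Q_l$ are empty.

A source $k\in P_l$ has $d_{lk}=1$ and a *target*. The target is either another slice $\mathsf C_j$, with $d_{jk}=\epsilon_k$, or the pair $(\mathsf S_l,\mathsf S'_l)$, with $e_{lk}=f_{lk}=\epsilon_k$. A source $k\in Q_l$ has $e_{lk}=f_{lk}=1$ and $e_{l+1,k}=f_{l+1,k}=\epsilon_k$. All other coefficients vanish.

The following vectors are attained.

**(A1)** In $\mathsf C_l$, the space $U(P_l)=\sum_{k\in P_l}(\mathbb C^Nb_k+a_k\mathbb C^N)$. In $\mathsf S_l$, the space $U(Q_l)=\sum_{k\in Q_l}a_k\mathbb C^N$, and its analogue in $\mathsf S'_l$. For groups of size at most $N$, the generic dimensions are
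$$p_l+2\Big(p_lD-\tbinom{p_l}2\Big)\qquad\text{and}\qquad q_l+q_lD-\tbinom{q_l}2.$$

**(A2)** For $i<k$ in $P_l$, the products $a_ib_k$ and $a_kb_i$ in $\mathsf C_j$, if that is the target of $k$. If the target is $(\mathsf S_l,\mathsf S'_l)$, the products $a_ia_k$ and $b_ib_k$ in those slices. Indeed, the $\mathsf C_l$-components cancel in
$$\epsilon_k^{-1}\big(\tau_k(a_i,0)-\tau_i(0,b_k)\big)\qquad\text{and}\qquad\epsilon_k^{-1}\big(\tau_k(0,b_i)-\tau_i(a_k,0)\big),$$
and $\epsilon_i/\epsilon_k\to0$.

**(A3)** For $i<k$ in $Q_l$, the products $a_ia_k$ in $\mathsf S_{l+1}$ and $b_ib_k$ in $\mathsf S'_{l+1}$. For the first, use $\epsilon_k^{-1}(\tau_k(a_i,0)-\tau_i(a_k,0))$. The second is analogous.

*Lemma 2:* Let $I_1,I_2,I_3$ be disjoint sets of sources and let $J\subseteq I_3$. Assume
$$|I_1|+\max(|I_2|,|I_3|)+|J|+1\le N,$$
or assume $I_3=\emptyset$ and $|I_1|+|I_2|\le N$. Consider the pairs $(i,k)$ in $I_2\times I_2$, together with the pairs in $I_3\times I_3$ that are diagonal or have an entry in $J$. For generic vectors, the corresponding products $a_ib_k$ are independent modulo $U(I_1)$. The same holds for the symmetric products $a_ia_k$, indexed by unordered pairs.

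*Proof:* Specialize $b_k=a_k$, and pass to the quotient of $\mathbb C^N$ by the vectors indexed by $I_1$. Choose independent vectors $v_0,v_1,v_2,\dots$ and $w_k$, $k\in J$, in this quotient. Assign $v_j$ to the $j$-th member of $I_2$, assign $v_0+v_j$ to the $j$-th member of $I_3\setminus J$, and assign $w_k$ to $k\in J$. If $I_3$ is empty, $v_0$ is not needed.

Each listed product from $I_3$ contains a monomial $v_0v_j$, $v_jw_k$, $w_kv_j$ or $w_kw_{k'}$ that occurs in no other listed product. The products from $I_2$ are distinct monomials. □

*Lemma 3:* Let $\rho\ge2$, $K\ge N$ and $n\le K$. Then $\mathrm P(\rho,n)$ holds in the Hermitian model if $n\le\rho\lfloor t/2D\rfloor$ and $t\ge0$. It holds in the full model if $n\le\rho(\lfloor t/2D\rfloor+\lfloor s/D\rfloor)$ and $s\ge0$.

*Proof:* Choose groups with $p_l\le\lfloor t/2D\rfloor$ and $q_l\le\lfloor s/D\rfloor$. Both bounds are at most $N/2$, because $K\ge N$. Give every member of $P_l$ the target $\mathsf C_{l+1}$.

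In each slice, list a basis of the space in (A1), the generators of the sources outside that group, and the products from (A2) or (A3). The loads are
$$2\Big(p_lD-\tbinom{p_l}2+\tbinom{p_{l-1}}2\Big)\quad\text{in }\mathsf C_l,\qquad q_lD-\tbinom{q_l}2+\tbinom{q_{l-1}}2\quad\text{in each of }\mathsf S_l,\mathsf S'_l.$$
They increase with the group sizes, so they are at most $t$ and $s$, respectively. Their sum is $2Dn$. Lemma 2 with $I_3=\emptyset$ gives independence. □

### D. Balancing the loads

To distribute $n$ sources evenly among the groups $P_l$, put
$$p=\lfloor n/\rho\rfloor,\qquad n_l=\lceil ln/\rho\rceil,\qquad P_l=\{n_{l-1}+1,\dots,n_l\},\qquad\theta_l=n_l-ln/\rho.$$
Then $p_l=n/\rho+\theta_l-\theta_{l-1}\in\{p,p+1\}$. For an integer $c$ to be chosen, define
$$c_l=\lfloor D\theta_l\rfloor-\tbinom{p_l}2+\tbinom p2+c.\tag{3}$$
Moving $c_l$ additional pairs of directions from $\mathsf C_l$ to $\mathsf C_{l+1}$, for every $l$, would produce the loads $2\lambda_l$, where
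$$\lambda_l=p_lD-\tbinom{p_l}2+\tbinom{p_{l-1}}2-c_l+c_{l-1}=p_lD-\lfloor D\theta_l\rfloor+\lfloor D\theta_{l-1}\rfloor.$$
These numbers satisfy
$$\sum_l\lambda_l=Dn,\qquad\lambda_l\le\lceil Dn/\rho\rceil.\tag{4}$$
Appendix II realizes this transfer by choosing the targets. Appendix III realizes it by placing inactive sources in special position.

## V. Uniqueness Study

Put $\bar R=\min(R,(N-1)^2+1)$ and
$$\kappa=\begin{cases}\dfrac{RN(2N+1)}{2N-2+3R},&R\le2N+2,\\[3mm]\dfrac{\bar RN^2}{2N-2+\bar R},&R>2N+2.\end{cases}$$
For $N\ge4$, both expressions equal $N(N+1)/2$ at $R=2N+2$. The second reaches its maximum, $(N-1)^2+1$, at $R=(N-1)^2+1$.

***Theorem 1:*** Let $N\ge4$ and $R\ge1$.

**(a)** If $K>\kappa$, then for generic $(\mathbf H,\mathbf G)$ infinitely many inequivalent mixing matrices produce the same data.

**(b)** If $K\le\kappa-\Delta$, then $\mathbf H$ is generically unique, where one may take

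1. $\Delta=2\min(R,N-1)+1$ in all cases;
2. $\Delta=4/3$ if $N\ge100$ and $15\le R\le2N+2$;
3. $\Delta=39$ if $N\ge100$.

In particular, $\Delta=197$ is valid for all $N\ge4$ and $R\ge1$.

*Proof:* See Appendix I for (a) and (b1), Appendix II for (b2), and Appendix III for (b3). The last statement follows from (b1) for $N\le99$ and from (b3) otherwise. □

For small arrays, the next condition is more informative.

*Proposition 1:* Let $N\ge2$. The mixing matrix is generically unique if $K\le N$ and $R\ge1$. For $R\ge2$ and $K\ge N$, it is generically unique if
$$K+1\le R\left(\left\lfloor\frac{N^2-K-1}{2D}\right\rfloor+\left\lfloor\frac{\max(0,\,N(N+1)/2-K-1)}{D}\right\rfloor\right).\tag{5}$$

*Proof:* Condition (5) follows from Lemmas 1 and 3 applied to $K+1$ sources, using the Hermitian model when the maximum is zero.

The case $K\le N$ is the classical argument behind the strong uncorrelating transform [4]. Generically $\mathbf C_1$ has rank $K$, so every alternative mixing matrix has the column space of $\mathbf H$. We may thus assume $K=N$. Then
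$$\mathbf S_1(\mathbf C_1^*)^{-1}\mathbf S_1^*\mathbf C_1^{-1}=\mathbf H\,\mathrm{diag}\big(|e_{1k}/d_{1k}|^2\big)\mathbf H^{-1},$$
and the same identity holds for the alternative. The eigenvalues are generically distinct, so the eigenvectors determine $\mathbf H$. □

The following statement uses the assumption on $\mathbf G$ made in [1]. Its first case is essentially the result of [6].

*Proposition 2:* Let $K\le(N-1)^2$ or $(N,K)=(3,5)$. A generic $\mathbf H$ is essentially unique for every $\mathbf G$ of full column rank.

*Proof:* The matrices $(d_{rk})$ and $(e_{rk})$ have rank $K$. Hence the $\mathbf C_r$ span the $K$-dimensional space generated by the $\mathbf h_k\mathbf h_k^H$. The matrices $\hat{\mathbf h}_k\hat{\mathbf h}_k^H$ of any alternative form a basis of this space. Rank-one matrices have codimension $(N-1)^2$, so Fact 2 proves the first case. As in Lemma 1, genericity passes to the real form.

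For $(3,5)$, the $\mathbf S_r$ show in the same way that each $\hat{\mathbf h}_k\hat{\mathbf h}_k^T$ lies in the span of the $\mathbf h_j\mathbf h_j^T$. Thus $\hat{\mathbf h}_k$ lies on the conic through the five points $\mathbf h_j$. After a change of basis, this conic is parametrized by $(1,x,x^2)$, and the five parameters are generic. All the matrices $\mathbf h_k\mathbf h_k^H$ and $\hat{\mathbf h}_k\hat{\mathbf h}_k^H$ then lie on the image of $\mathbb P^1\times\mathbb P^1$ in $\mathbb P^8$ under the forms of bidegree $(2,2)$. This surface has codimension six, and Fact 2 applies. □

*Remark 1:* Proposition 2 covers the configurations $(3,4)$, $(3,5)$ and $(4,6)$ left open in [1]. For $K=1$, any nonzero matrix in (1) determines the line of $\mathbf h_1$. The rank assumptions of [1, Thm. 1] can therefore be replaced by the assumption that the data are nonzero.

*Remark 2:* The table gives values of the bounds. The first two rows use (5), and the others use Theorem 1. The test of [1] requires $K\le R/3$.

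| $N$ | $R$ | $\lfloor R/3\rfloor$ | $\lfloor\kappa_{\rm H}\rfloor$ | Generically unique for $K\le$ | Generically not unique for $K\ge$ |
|---|---|---|---|---|---|
| 6 | 3 | 1 | 8 | 10 | 13 |
| 8 | 4 | 1 | 14 | 19 | 21 |
| 100 | 20 | 6 | 917 | 1556 | 1559 |
| 100 | 100 | 33 | 3355 | 4034 | 4037 |
| 100 | 1000 | 333 | 8347 | 8308 | 8348 |

For fixed $R$ and large $N$, we have $\kappa\sim RN$. Both $\kappa_{\rm H}$ and the count $RN(N+1)/(2N-2+2R)$ of the symmetric family are asymptotic to $RN/2$. For $R>2N+2$, our uniqueness proof uses only the Hermitian family, so the symmetric family adds at most a bounded number of sources.

## VI. Conclusion

For generic factors and $N\ge4$, the number of sources identifiable from the CONFAC model equals $\kappa$ up to an absolute constant. Coupling the two matrix families raises the threshold when $R<2N+2$.

Theorem 1 does not decide the values in $(\kappa-\Delta,\kappa]$, and its constants are not optimized. It treats $\mathbf G$ as generic, so particular source distributions or derivative points may behave differently. It does not provide an algorithm that reaches the threshold.

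## Appendix I

*Proof of Theorem 1(a):* Normalize the first entry of each $\mathbf h_k$ to one. The mixing matrix then has $2DK$ real parameters, and each equivalence class has finitely many representatives. We use the constant rank theorem: a real analytic map into a space of smaller dimension has a positive-dimensional fibre through almost every point.

Suppose first that $K\le N(N+1)/2$. Then $K>\kappa$ forces $R\le2N+2$. The $K(2D+3R)$ parameters exceed the real dimension $RN(2N+1)$ of the data, so the generic fibre has positive dimension. Near a generic $\mathbf H$, each of the families $\mathbf h_k\mathbf h_k^H$ and $\mathbf h_k\mathbf h_k^T$ is independent. The coefficients are then determined by $\mathbf H$ and the data, so $\mathbf H$ varies along the fibre.

Now let $K>N(N+1)/2$. Near a generic $\mathbf H$, the $\mathbf h_k\mathbf h_k^T$ span all symmetric matrices, and the $\mathbf S_r$ impose no constraint. If $K\ge N^2$, neither do the $\mathbf C_r$. So assume $K<N^2$.

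- If $R\le D^2+1$, then $K>\kappa\ge\kappa_{\rm H}$. Hence $K(2D+R)>RN^2$, and the preceding argument applies to the $\mathbf C_r$ alone.
- If $R>D^2+1$, then $K>D^2+1$, that is, $t<2D$. Map $\mathbf H$ to the real span of the $\mathbf h_k\mathbf h_k^H$. The target is a Grassmannian of dimension $Kt<2DK$, and every matrix in the fibre through $\mathbf H$ reproduces the $\mathbf C_r$. □

*Proof of Theorem 1(b1):* By Proposition 1 we may assume $K>N$. Then $R\ge2$, since $\kappa=N$ for $R=1$. Put $K'=K+1$ and evaluate $s,t$ at $K'$. By assumption, $\kappa-K'\ge2\min(R,D)$.

If $R\le2N+2$, then $s>0$ and
$$R(2s+t)-2DK'=(\kappa-K')(2D+3R)\ge4RD.$$
This compensates for the two floors in (5). If $R>2N+2$, then
$$\bar Rt-2DK'=(\kappa-K')(2D+\bar R)\ge2D\bar R,$$
so $K'\le\bar R\lfloor t/2D\rfloor$. In both cases (5) holds. □

## Appendix II

*Proof of Theorem 1(b2):* Put $K=\lfloor\kappa-1/3\rfloor$. By Lemma 1, it suffices to prove $\mathrm P(R,K)$ in the full model.

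*Step 1: Group sizes.* We have $s>0$. Write $s=qD+s_0$ with $0\le s_0<D$. Give each $Q_l$ the size $q$. Distribute the remaining $n=K-Rq$ sources as in Section IV-D, with $\rho=R$. Then
$$R(2s_0+t)-2Dn=(\kappa-K)(2D+3R),\qquad\tfrac13\le\kappa-K<\tfrac43.$$
The right-hand side of the identity is at least $R$. Moreover $4/(3R)+2/D<1/4$. Consequently
$$\frac{Dn}R\le s_0+\lfloor t/2\rfloor,\qquad\frac t{2D}-\frac14<\frac nR<\frac t{2D}+1.\tag{6}$$

Since $s>0$, we have $t/2D>N/4$. Hence $4p\ge N-4$, which gives $p\ge24$ and $D\le4p+3$.

The assumptions $R\ge15$ and $N\ge100$ imply $\kappa\ge12N$. Thus $t/D=N-(K-N)/D\le N-11$. Also $2s\le t$, because $K\ge N$. With (6), these inequalities give
$$2p+10\le N,\qquad q\le p+1.\tag{7}$$
Take $c=p+3$ in (3), so that $3\le c_l\le D+p+2$.

*Step 2: Choice of targets.* Give the $j$-th smallest member of $P_l$ the *weight* $j-1$. This is the number of pairs in (A2) that follow its target. We claim that $\{1,\dots,p-1\}$ contains disjoint subsets with sums $s_0$ and $c_{l+1}$, each of size at most $N-2p-3$. Note that
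$$\tbinom p2-s_0-c_{l+1}\ge\tbinom p2-9p-7\ge16.\tag{8}$$

For the first subset, repeatedly take the largest unused weight that does not exceed the amount still required. This selects a run of top weights and at most one further weight.

For the second, repeatedly take the largest unused weight as long as this leaves a remainder of at least $3$. When the process stops, the unused weights are $\{1,\dots,w\}$ with at most one element removed, where $w$ is the largest of them. By (8), $w\ge6$. The remainder $x$ satisfies $3\le x\le w+2$, and it has two disjoint representations:

- $\{x\}$ and $\{1,x-1\}$, if $x\le w$;
- $\{2,x-2\}$ and $\{3,x-3\}$, if $x>w$.

One of them is available, and it completes the subset.

If $3p+3\le N$, the size bound is automatic. Otherwise $D\le3p+1$. The four largest weights sum to $4p-10>s_0$, so the first subset has at most four elements. Six greedy choices for the second would sum to at least $6p-45>4p\ge c_{l+1}-3$. So it has at most seven elements. By (7), $7\le N-2p-3$, and the claim follows.

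Give the members corresponding to the first subset the target $(\mathsf S_l,\mathsf S'_l)$. Give those corresponding to the second the target $\mathsf C_{l+2}$. All other members of $P_l$ have the target $\mathsf C_{l+1}$.

*Step 3: Loads and independence.* Form the lists from (A1)–(A3) and the remaining generators, as in Lemma 3. Each symmetric slice has load $qD+s_0=s$.

The slice $\mathsf C_l$ receives $\binom{p_{l-1}}2-s_0-c_l$ pairs from $P_{l-1}$ and $c_{l-1}$ pairs from $P_{l-2}$. Its load is $2(\lambda_l-s_0)$, which is at most $t$ by (4) and (6). The loads add up to $2Dn+2RqD=2DK$.

For $\mathsf C_l$, apply Lemma 2 to $(I_1,I_2,I_3)=(P_l,P_{l-1},P_{l-2})$. For $\mathsf S_l$ and $\mathsf S'_l$, apply it to $(Q_l,Q_{l-1},P_l)$. In each case $J$ consists of the members of $I_3$ that target the slice. All groups have at most $p+1$ members and $|J|\le N-2p-3$, so the hypothesis holds. This proves $\mathrm P(R,K)$. □

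## Appendix III

We work in the Hermitian model and abbreviate $[w]_{\mathsf C_l}$ to $[w]_l$.

*Lemma 4:* Let $N\ge100$, $K\ge N^2/4$ and $2\le\rho\le D/16$. If
$$1\le\frac n\rho\le\min\left(\frac{\lfloor t/2\rfloor}D,\frac{N+1}4\right),$$
then $\mathrm P(\rho,n)$ holds.

*Proof:* If $\rho$ divides $n$, use Lemma 3. Otherwise, by (2), we may assume that $\rho$ and $n$ are coprime. Use the groups of Section IV-D, and give all members of $P_l$ the target $\mathsf C_{l+1}$. The $\theta_l$ take each value $1-j/\rho$, $j=1,\dots,\rho$, exactly once. Moreover $p_1=p+1$ and $p_\rho=p$.

*Step 1: Links.* A *link* consists of two active sources $k'<k$, its first and second *ends*, and a nonnegative integer *width*. We attach links of total width $c_l$ to group $l$.

- If $p\le5$, take $c=0$ in (3) and one link with ends $n_l-1,n_l$. Here $c_l\ge0$, because $p_l=p+1$ implies $\theta_l\ge1/\rho$ and hence $D\theta_l\ge16$. Also $c_\rho=0$.
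- If $p\ge6$, take $c=p$, so that $c_l\ge0$. Use three links on disjoint pairs in $P_l$, each of width at most $\lceil c_l/3\rceil$.

Order all the widths as $w_1\ge w_2\ge\cdots$. We claim that
$$w_i+2i+2p+3\le N.\tag{9}$$
For $p\le5$, this follows from $w_i\le D(1-i/\rho)\le D-16i$. For $p\ge6$, put $j=\lceil i/3\rceil\le D/16$. Then $w_i\le(D-16j+p+2)/3$, so the left-hand side of (9) is at most
$$\frac D3+\frac{2j}3+\frac{7p}3+\frac{11}3\le\frac{23N+93}{24}\le N.$$

*Step 2: Special position.* Use $w_1$ inactive sources as *base sources*, with free vectors $(x_u,z_u)$, $u\le w_1$. For each link of width $w$ and each $u\le w$, place two further inactive sources at
$$(x_u+\eta a_{k'},\,z_u-\eta b_k)\qquad\text{and}\qquad(x_u+\eta a_k,\,z_u-\eta b_{k'}).$$
There are enough sources, since
$$n+w_1+2\sum_lc_l\le N+\rho\Big(2D+\tfrac34(N+1)\Big)\le N+\tfrac{11}{64}N^2\le K.$$
Subtract $x_uz_u$ from their generators, divide by $\eta$, and let $\eta\to0$. The generators become the *binomials*
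$$a_{k'}z_u-x_ub_k,\qquad a_kz_u-x_ub_{k'}.\tag{10}$$
Rank cannot increase in a limit. It therefore suffices to prove the required rank with (10) as generators.

*Step 3: Transferred vectors.* Consider a link of group $l$ with ends $k'<k$ and width $w$. We claim that, for small $\epsilon\ne0$,
$$[a_kz_u]_{l+1},\ [x_ub_k]_{l+1}\in\mathcal T\qquad(u\le w).\tag{11}$$
If $k'\in P_l$, then modulo the generators (10),
$$\tau_k(0,z_u)-\tau_{k'}(x_u,0)\equiv(\epsilon_k-\epsilon_{k'})[a_kz_u]_{l+1}.$$
The other vector is treated symmetrically.

If $k'\notin P_l$, then $p_l=p=1$, $l\ge2$, and $k'=n_{l-1}$ is the second end of the preceding link. We have $\theta_l\le\theta_{l-1}-1/\rho$, so (3) gives $c_l\le c_{l-1}$. By induction on $l$, $[x_ub_{k'}]_l\in\mathcal T$. By (10), $[a_kz_u]_l\in\mathcal T$. Subtracting this from $\tau_k(0,z_u)$ gives $[a_kz_u]_{l+1}\in\mathcal T$. Again the other vector is symmetric, and (11) follows.

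In slice $l$, we list:

1. a basis of $U(P_l)$;
2. the products $a_ib_k$ for distinct $i,k\in P_{l-1}$;
3. the $2c_{l-1}$ vectors (11) from the links of group $l-1$;
4. all generators except those of $P_l$ and the $2c_l$ binomials of group $l$.

The load is $2\lambda_l$. By (4), these loads are at most $t$ and add up to $2Dn$. It remains to prove that items 2–4 are independent modulo $U(P_l)$.

*Step 4: A monomial specialization.* Set $b_k=a_k$ for the active sources. Pass to the quotient of $\mathbb C^N$ by the vectors of $P_l$, with basis $v_1,\dots,v_{N-p_l}$. Put $M=N-2p-2$ and take $x_u=v_u$, $z_u=v_{u+1}$.

Assign distinct basis vectors of index greater than $M$ to the members of $P_{l-1}$. Then run through the links in order of decreasing width. Any end of the $i$-th link that is outside $P_l$ and still unassigned receives one of the indices $M-2i+1$, $M-2i+2$. By (9), an end with index $j$ satisfies $j\ge u+2$ for every $u$ used by its links. Also $u+1\le M$.

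Identify $v_iv_j$ with the position $(i,j)$. The relevant monomials occupy the following positions.

- Products within $P_{l-1}$ have both indices greater than $M$. Every monomial below has an index at most $M$.
- Generators of the other ends lie on the diagonal.
- Base generators occupy the positions $(u,u+1)$.
- For an end $k$ with index $j$, the product $a_kz_u$ occupies $(j,u+1)$, strictly below the diagonal.
- The product $x_ub_k$ occupies $(u,j)$, strictly above the superdiagonal.

All these positions are distinct. The remaining sources enter the list only through their generators and can be chosen last. So we need only show that item 3 and the listed binomials are independent combinations of the monomials $a_kz_u$ and $x_ub_k$.

If $p\ge2$, different links have disjoint ends, and each link lies within its group. Independence is then immediate from (10) and (11).

Let $p=1$. The binomials of groups $j>l$ involve only sources numbered at least $n_l$. Taken in order of increasing $j$, each contains a new monomial at its second end. The binomials of groups $j<l$, together with item 3, involve only sources numbered at most $n_{l-1}$. For $l=1$ this second family is empty, because $c_\rho=0$. Otherwise, take item 3 first and then the groups in order of decreasing $j$. Each binomial contains a new monomial at its first end. The two families are triangular and involve disjoint monomials, so they are independent. □

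*Proof of Theorem 1(b3):* For $R\le14$ use (b1), and for $15\le R\le2N+2$ use (b2). Let $R>2N+2$ and put $K=\lfloor\kappa\rfloor-38$. Since $N(N+1)/2\le\kappa\le D^2+1$, we have
$$K\ge\frac{N^2}4,\qquad 1\le\frac{\lfloor t/2\rfloor}D<\frac N4+\frac{39}{2D}<\frac{N+1}4.$$

Put $\rho_0=\lfloor D/16\rfloor\ge6$, so that $2D/\rho_0\le37$. Split $\bar R$ into $\lceil\bar R/\rho_0\rceil$ integers $\rho$ between $2$ and $\rho_0$. For each of them, Lemma 4 gives $\mathrm P(\rho,n)$ with $n=\lfloor\rho\lfloor t/2\rfloor/D\rfloor$. The sum $\Sigma$ of these values of $n$ exceeds $\bar R(t-1)/2D-\bar R/\rho_0-1$. Therefore
$$2D(\Sigma-K)>(\kappa-K)(2D+\bar R)-38\bar R-2D\ge0.$$
By (2), $\mathrm P(\bar R,K)$ holds. Lemma 1 gives generic uniqueness for at most $\lfloor\kappa\rfloor-39$ sources. □
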